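# The randomness needed to play finite partial-monitoring games against adversarial opponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

A partial-monitoring learner randomizes both to hedge between actions and to hide when it explores. We determine how much randomness it needs. Suppose the learner draws one of $n$ equally likely seeds before the game and is deterministic afterwards. For every non-degenerate finite game we find, up to logarithmic factors, the best long-run average regret against an oblivious opponent. It is $\widetilde\Theta(1/n)$ for non-trivial locally observable games and $\widetilde\Theta(1/\sqrt n)$ for games that are only globally observable. In particular, bandit feedback needs almost no more randomness than full information. The usual derandomization argument suggests the rates $n^{-1/2}$ and $n^{-1/3}$. We beat both with an adaptive sampling scheme in which an opponent who biases the samples of many seeds is forced to reveal the data needed to undo the bias.

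**Keywords:** partial monitoring, bandits, derandomization, samplers, regret analysis

## 1. Introduction

In partial monitoring, a learner repeatedly picks an action and an opponent picks an outcome. The pair determines a loss, which stays hidden, and a feedback symbol, which the learner sees. The learner's regret is its total loss minus that of the best fixed action.

Take dynamic pricing, where a vendor posts prices and sees only whether each customer buys. A deterministic pricing rule fails, since the customers can be unrepresentative exactly when the rule experiments. Suppose instead that the vendor publishes $n$ deterministic rules and secretly follows one of them, chosen uniformly. How small can the average regret be, as a function of $n$?

With unlimited randomness, the theory begun by Piccolboni and Schindelhauer (2001) and Cesa-Bianchi et al. (2006) has led to a complete classification. The minimax regret over $T$ rounds is $0$, or of order $\sqrt T$, $T^{2/3}$ or $T$ (Foster and Rakhlin, 2012; Bartók et al., 2014; Lattimore and Szepesvári, 2019, 2020).

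Our starting point is the work of Bartók (2013). He attributes his improved bound to choosing the local game deterministically, and suggests that randomization is mainly needed when several actions are nearly optimal. His algorithm nevertheless tosses coins in every round, in part to track the outcome frequencies. We ask whether exploration needs any randomness beyond what hedging already needs.

Against an opponent who sees past actions, sublinear regret requires a linear number of random bits (see Neyman and Okada, 2000), so we follow Bartók in taking the opponent to be oblivious. With full information, rounding the probabilities of exponential weights to multiples of $1/n$ gives average regret $O(1/n)$. With partial feedback this fails, because different seeds see different data.

The general tool is to sample $n$ seeds of a randomized learner and take a union bound over all outcome sequences (Newman, 1991; Althöfer, 1994). Bubeck et al. (2020) use it for bandits. The union bound is affordable once $n$ is about $T$ or larger. Reusing the seed in every block of $T$ rounds then suggests an average regret of $n^{-1/2}$ or $n^{-1/3}$, depending on the class of the game.

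We show that both exponents are wrong. For non-trivial non-degenerate games, Theorem 14 gives the following.

| Game | Rate suggested by sampling seeds | True rate | Bits for average regret $\epsilon$ |
|---|---|---|---|
| Locally observable | $n^{-1/2}$ | $\widetilde\Theta(n^{-1})$ | $(1+o(1))\log_2(1/\epsilon)$ |
| Only globally observable | $n^{-1/3}$ | $\widetilde\Theta(n^{-1/2})$ | $(2+o(1))\log_2(1/\epsilon)$ |

The first row includes bandits, apple tasting and all games covered by Bartók (2013). The second includes label-efficient prediction and discretized dynamic pricing. The lower bounds hold at every horizon. The upper bounds concern the long run, and our horizons are very large.

The main ingredient is a result about sampling. Suppose many deterministic agents each read a fraction $\rho$ of a long sequence and estimate its mean. If they average fixed samples, some sequence makes about $1/(\rho\epsilon^2)$ of them err by $\epsilon$ (Radhakrishnan and Ta-Shma, 2000). For arbitrary agents the lower bound is only of order $1/\rho$ (Canetti et al., 1995). Theorem 8 shows that adaptive agents attain this smaller number up to logarithmic factors.

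## 2. Preliminaries

A game is given by a loss matrix $\mathcal L\in[0,1]^{N\times M}$ and a feedback matrix $\mathcal H\in\Sigma^{N\times M}$, both known to the learner. The opponent fixes outcomes $J_1,\dots,J_T\in[M]$. A learner who plays action $a\in[N]$ in round $t$ loses $\mathcal L(a,J_t)$ and observes $\mathcal H(a,J_t)$.

**Definition 1** *An $n$-seed learner is a list of $n$ deterministic strategies, called* agents, *one of which is drawn uniformly. Let $I_{k,t}$ be the action of agent $k$ in round $t$. The minimax regret with $n$ seeds is*

$$R_T(n)=\min_{\text{agents}}\ \max_{J_1,\dots,J_T}\Big(\frac1n\sum_{k=1}^n\sum_{t=1}^T\mathcal L(I_{k,t},J_t)-\min_c\sum_{t=1}^T\mathcal L(c,J_t)\Big),$$

*and the* long-run regret *is $r(n)=\lim_{T\to\infty}R_T(n)/T$.*

Concatenating strategies shows that $R_T(n)$ is subadditive in $T$. Hence the limit exists and equals $\inf_T R_T(n)/T$.

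We picture all agents as playing at once against the same sequence. Each sees only its own feedback, and they cannot communicate.

The letter $C$ denotes positive constants that depend only on the game and may change from line to line. We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. Finite sets carry the uniform measure. For independent events $E_j$ of probability $\rho$ and a $[0,1]$-valued $f$, Bessel's inequality gives

$$\sum_j\big(\mathbb E[f\mid E_j]-\mathbb Ef\big)^2\le 1/\rho. \tag{1}$$

### 2.1. Properties of a game

Let $\ell_a$ be row $a$ of $\mathcal L$, and let $\Delta_M$ be the probability simplex. The *gap* of action $a$ at $q\in\Delta_M$ is
$$g_a(q)=\ell_a^\top q-\min_b\ell_b^\top q\in[0,1].$$
The *signal matrix* $S_a\in\{0,1\}^{\Sigma\times M}$ has a one in position $(h,j)$ exactly when $\mathcal H(a,j)=h$. The next two definitions follow Bartók et al. (2014).

**Definition 2** *The* cell *of $a$ is $\mathcal C_a=\{q:g_a(q)=0\}$. Let $\mathcal P$ be the set of actions whose cells have dimension $M-1$. Actions $a,b\in\mathcal P$ are* neighbors *if $\mathcal C_a\cap\mathcal C_b$ has dimension $M-2$. A game is* trivial *if some cell equals $\Delta_M$. It is* non-degenerate *if the vectors $\ell_a$ are distinct and every action outside $\mathcal P$ has an empty cell.*

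The cells of $\mathcal P$ cover $\Delta_M$, so it suffices to compete with actions in $\mathcal P$.

**Definition 3** *A game is* globally observable *if $\ell_a-\ell_c\in\sum_{b}\operatorname{Im}S_b^\top$ for all $a,c\in\mathcal P$. A non-degenerate game is* locally observable *if all neighbors $a,b$ admit vectors with $\ell_a-\ell_b=S_a^\top v_{a,b}-S_b^\top v_{b,a}$.*

Bartók (2013) requires the last identity whenever two cells touch, so our class contains his.

The next lemma lets the neighbors of $a$ stand in for any competitor $c$.

**Lemma 4** *Let the game be non-degenerate, let $a,c\in\mathcal P$, and put $d_b(q)=(\ell_a-\ell_b)^\top q$. There are weights $\lambda_b=\lambda_b^{a,c}\ge0$, supported on the neighbors of $a$, such that on $\Delta_M$*

$$\sum_b\lambda_bd_b\ge g_a-g_c,\qquad d_b\le g_a,\qquad |d_b|\le C(g_a+g_c)\ \text{ if }\lambda_b>0. \tag{2}$$

**Proof** A facet of $\mathcal C_a$ that is not on the boundary of $\Delta_M$ lies in the cell of another action. By non-degeneracy, that action is a neighbor of $a$. So if $q\ge0$ and $(\ell_b-\ell_a)^\top q\ge0$ for all neighbors $b$, then $(\ell_c-\ell_a)^\top q\ge0$.

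Farkas' lemma now gives $\ell_c-\ell_a\ge\sum_b\lambda_b(\ell_b-\ell_a)$ coordinatewise, which is the first claim. The second holds by the definition of $g_a$. Together they give $\lambda_bd_b\ge-g_c-\|\lambda\|_1g_a$, and the third claim follows. ■

## 3. Algorithm

We first construct the sampler. For locally observable games, we use it to build a team of agents whose total gap is within a multiplicative factor of the best action's gap. We then remove that factor by combining teams that work on different time scales. For globally observable games the sampler can be used directly.

### 3.1. Tracking averages without coins

Fix integers $m,H\ge2$, an accuracy $\epsilon\in(0,1/2]$, a rate $\rho\le1/4$ with $1/\rho$ an integer, and a finite set $\Pi$. On $\mathbb R^\Pi$ we use the norm $\|x\|^2=|\Pi|^{-1}\sum_\pi x_\pi^2$.

There are $m$ agents, $H$ stages, and a finite set $\Omega$ of our choosing. In stage $s$ the opponent supplies an array $x_s:\Omega\to[0,1]^\Pi$. Each agent reads part of it and wants to know $\bar x_s=\mathbb E_\omega x_s(\omega)$.

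The idea is to let an agent's sample encode what it has seen so far. To bias that sample, the opponent must correlate the array with it. The other agents can detect the correlation and so read the encoded data. The difficulty is that the opponent can also plant false messages.

**Reading.** A *message* consists of a sender $j\in[m]$, a length $l\in\{0,\dots,H-1\}$, and a table. The table has one entry in $(\epsilon\mathbb Z\cap[0,1])^\Pi$ for each stage $s\le l$ and each set $U\subseteq[m]$ containing $j$. Let $\mathcal V$ be the finite set of all messages, and put

$$\Omega=[1/\rho]^{[m]\sqcup\mathcal V},\qquad U(\omega)=\{j\in[m]:\omega_j=1\}.$$

Let $y_s(U)$ be $\mathbb E[x_s\mid U(\omega)=U]$, rounded down to multiples of $\epsilon$.

> **Algorithm 1: Eavesdrop (agent $k$, stage $s$)**
> 1. Let $\mu_{k,s}$ be the message with sender $k$, length $s-1$ and table $(y_{s'}(U))_{s'<s,\,U\ni k}$.
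> 2. Read $x_s$ on $\Omega_{k,s}=\{\omega:\omega_k=1\text{ or }\omega_{\mu_{k,s}}=1\}$.
> 3. Record the *default estimate* $\mathbb E[x_s\mid\omega_{\mu_{k,s}}=1]$.
> 4. Re-estimate $\bar x_1,\dots,\bar x_s$ by the decoding rule below.

For a message $\mu$ of length $s-1$, define

$$\phi_\mu(U)=\big\|\mathbb E[x_s\mid U(\omega)=U,\ \omega_\mu=1]-\mathbb E[x_s\mid U(\omega)=U]\big\|^2\in[0,1].$$

After stage $s$, agent $k$ knows $y_s(U)$ and $\phi_\mu(U)$ for every $U\ni k$. By (1),

$$\sum_{\mu}\phi_\mu(U)\le H/\rho\quad\text{for every }U. \tag{3}$$

Say that $k$ is *cheated* in stage $s$ if $\mathbb E_\omega\phi_{\mu_{k,s}}(U(\omega))>\epsilon^2$. If it is not cheated, its default estimate has error at most $\epsilon$, by Jensen's inequality.

**Decoding.** Fix the number $i$ of completed stages. The decoding rule refers to an imaginary experiment. Agents compute its probabilities exactly and use no coins.

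Give the agents independent uniform labels $\xi_j\in[0,1]$, and let $U_t=\{j:\xi_j\le t\}$. Thus $U_\rho$ has the law of $U(\omega)$. Put

$$\Lambda=\ln(2/\epsilon^2),\qquad\sigma=\rho/\lceil1100\Lambda\rceil,\qquad\bar\phi_\mu(A)=\mathbb E[\phi_\mu(U_\rho)\mid U_\sigma=A].$$

A message $\mu$ with sender $j$ is *listed* if its length is less than $i$, $j\in U_\sigma$, and $\bar\phi_\mu(U_\sigma\setminus\{j\})>\epsilon^2/4$. By (3), at most $L=4mH/(\rho\epsilon^2)$ messages are listed.

A message with sender in $A$ is *correct above $A$* if all its entries with $U\supseteq A$ equal the true values $y_s(U)$.

Suppose $\xi_k\le\sigma$, and let $A=U_{\xi_k}\setminus\{k\}$. For $\tau\ge1$, the *pool* of $k$ consists of the listed messages that have length at least $\tau$, have their sender in $A$, and are correct above $A\cup\{k\}$. Given the labels, agent $k$ can compute its pool, because every set $U$ involved contains $k$.

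Each message in the pool proposes a value for $(y_s(U))_{s\le\tau,\,U\supseteq A}$. If the pool is nonempty, the *$\tau$-guess* of $k$ is the most popular proposal, with ties broken in a fixed way. Otherwise $k$ makes no $\tau$-guess.

Write $\mathbb P_k$ for probability conditioned on $\xi_k\le\sigma$. Agent $k$ decodes as follows.

1. It takes the largest $\tau$ for which it makes a $\tau$-guess with $\mathbb P_k$-probability at least $1/32$.
2. It finds a table $(y'_s(U))_{s\le\tau,\,U\subseteq[m]}$, with entries in the same grid, that the $\tau$-guess contradicts with $\mathbb P_k$-probability at most $1/128$.
3. It outputs $\mathbb Ey'_s(U_\rho)$ for $s\le\tau$ and the default estimates for $s>\tau$.

If there is no such $\tau$ or no such table, it outputs only default estimates.

We need a form of Chang's inequality. The entropy proof follows Impagliazzo et al. (2014).

**Lemma 5** *Let $\phi$ map subsets of $[m]$ to $[0,1]$, and let $\alpha=\mathbb E\phi(U_\rho)>0$.*

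*(a) For $t\le\rho$, we have $\mathbb P\big(\mathbb E[\phi(U_\rho)\mid U_t]\le\alpha/2\big)\le(8t/\rho)\ln(1/\alpha)$.*

*(b) At most $(8/\rho)\ln(1/\alpha)$ agents $k$ satisfy $\mathbb E\phi(U_\rho\cup\{k\})\le\alpha/2$.*

**Proof** Let $P$ be the law of $U_\rho$, a product measure, and let $Q$ have density $\phi/\alpha$ with respect to $P$. Then $\mathrm{KL}(Q\|P)\le\ln(1/\alpha)$.

For (a), obtain $U_t$ by intersecting $U_\rho$ with an independent set $W$ that contains each agent independently with probability $t/\rho$. Applied to $Q$, this operation gives a law with density $Z=\mathbb E[\phi(U_\rho)\mid U_t]/\alpha$. Write $Q_W,P_W$ for the marginals on $W$. Convexity and Shearer's inequality (Chung et al., 1986) give

$$\mathbb E[Z\ln Z-Z+1]\le\mathbb E_W\mathrm{KL}(Q_W\|P_W)\le(t/\rho)\,\mathrm{KL}(Q\|P).$$

The integrand on the left is nonnegative, and it exceeds $1/8$ when $Z\le1/2$.

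For (b), such an agent has $Q(k\in U)\le\rho/2$, so its marginal has divergence at least $\rho/8$. The marginal divergences sum to at most $\mathrm{KL}(Q\|P)$. ■

Our choice of $\sigma$ makes the bound in (a) smaller than $1/128$ whenever $t\le\sigma$ and $\alpha\ge\epsilon^2/2$.

Call $k$ *misled* if, for some $\tau$, it makes a wrong $\tau$-guess with $\mathbb P_k$-probability greater than $1/128$. The next lemma shows that false messages mislead few agents. It combines the halving argument (Littlestone, 1988) with the first-moment bound on increasing subsequences (Hammersley, 1972).

**Lemma 6** *The number of misled agents is $O(\sigma^{-1}\log^2L)$.*

**Proof** Let $\nu(t,\tau)$ count the listed messages that have length at least $\tau$, have their sender in $U_t$, and are correct above $U_t$. This count is nondecreasing in $t$ and nonincreasing in $\tau$.

The pool of $k$ has at most $\nu(\xi_k,\tau)$ members. It contains the messages counted by the left limit $\nu(\xi_k-,\tau)$, and all of these propose the truth. If the guess is wrong, at most half of the pool proposes the truth. Hence, for some integer $0\le l\le\log_2L$,

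$$\nu(\xi_k-,\tau)<2^l\le\nu(\xi_k,\tau). \tag{4}$$

Let $B$ be the set of misled agents, and fix a witness $\tau_k$ for each. These do not depend on the labels. Suppose $k,k'\in B$ satisfy (4) with their own witnesses and the same $l$, and $\xi_k<\xi_{k'}$. Then

$$\nu(\xi_{k'}-,\tau_{k'})<2^l\le\nu(\xi_k,\tau_k)\le\nu(\xi_{k'}-,\tau_k),$$

so $\tau_k<\tau_{k'}$.

Let $Y$ be the largest size of a subset of $B\cap U_\sigma$ on which the witnesses increase strictly with the labels. We have shown that at most $(1+\log_2L)Y$ members of $B\cap U_\sigma$ guess wrongly at their witness.

Put $w=\sigma|B|$; we may assume $w\ge1$. We have

$$\mathbb P(Y\ge u)\le\binom{|B|}u\frac{\sigma^u}{u!}\le\Big(\frac{e^2w}{u^2}\Big)^u,$$

so $\mathbb EY\le2e\sqrt w+1/3\le6\sqrt w$. The expected number of wrong guesses is at least $w/128$. Therefore $w/128\le6(1+\log_2L)\sqrt w$, as required. ■

Next we show that cheating many agents reveals the past. Let $s_j$ be the last stage up to $i$ in which $j$ is cheated, or $0$ if there is none. Let $s^*$ be the $(2/\sigma)$-th largest of the $s_j$, or $0$ if $m<2/\sigma$.

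**Lemma 7** *If $s^*\ge2$, then all but $O(\Lambda/\rho)$ agents $k$ make an $(s^*-1)$-guess with $\mathbb P_k$-probability at least $1/32$.*

**Proof** Take a set $V$ of $2/\sigma$ agents with $s_j\ge s^*$, and put $\mu_j=\mu_{j,s_j}$. These messages are true, and their lengths lie between $s^*-1$ and $i-1$.

Say that $k$ *hears* $j$ if $k\ne j$ and $\mathbb E\phi_{\mu_j}(U_\rho\cup\{k\})>\epsilon^2/2$. By Lemma 5(b), each $j\in V$ is heard by all but $1+8\Lambda/\rho$ agents. So all but $2+16\Lambda/\rho$ agents hear at least half of $V$. Fix such an agent $k$, and a set $V'\subseteq V$ of $1/\sigma$ agents that it hears.

Let $F$ count the $j\in V'$ for which $\xi_j<\xi_k$ and $\mu_j$ is listed. We have $\mathbb P_k(\xi_j<\xi_k)=\sigma/2$. Given this event, $U_\sigma\setminus\{j\}$ has the law of $U_\sigma\cup\{k\}$ conditioned on $j\notin U_\sigma$. This conditioning at most doubles probabilities. Lemma 5(a), applied to $\phi_{\mu_j}(\cdot\cup\{k\})$, therefore shows that $\mu_j$ is listed with conditional probability at least $1/2$.

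Thus $\mathbb E_kF\ge1/4$. Also $F\le|V'\cap U_\sigma|$, which is binomial with mean one, so $\mathbb E_kF^2\le2$. By Cauchy–Schwarz, $\mathbb P_k(F\ge1)\ge1/32$. When $F\ge1$, the pool is nonempty. ■

**Theorem 8** *For any arrays $x_1,\dots,x_H$, Eavesdrop has the following properties.*

*(a) The set $\Omega_{k,s}$ depends only on the earlier readings of agent $k$. For each $s$, the sets $\Omega_{1,s},\dots,\Omega_{m,s}$ are independent events of probability $2\rho-\rho^2$.*

*(b) For each $i$ there is a set $X_i$ of at most*
$$D=O\big(\rho^{-1}\log^3(mH/(\rho\epsilon))\big)$$
*agents such that, after stage $i$, every other agent estimates all but at most one of $\bar x_1,\dots,\bar x_i$ within $2\epsilon$. The implied constant is universal; in particular, $D$ does not depend on $\Pi$.*

**Proof** Part (a) holds because different agents use different coordinates of $\omega$.

Let $X_i$ consist of the misled agents, the exceptions in Lemma 7, and the fewer than $2/\sigma$ agents with $s_k>s^*$. Its size is as claimed.

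Take $k\notin X_i$, and let $\tau$ be the value it selects, or $0$ if there is none. Then $\tau\ge s^*-1$. So every default estimate that $k$ outputs has error at most $\epsilon$, except possibly the one for stage $s^*$.

Suppose $\tau\ge1$. Since $k$ is not misled, the true table qualifies in step 2, so some table $y'$ is found. With $\mathbb P_k$-probability at least $1/32-2/128=1/64$, a guess is made and agrees with both $y$ and $y'$. The two tables then coincide on all supersets of $A=U_{\xi_k}\setminus\{k\}$.

Fix $s\le\tau$ and let $\phi(U)=\mathbb I\{y'_s(U)\ne y_s(U)\}$. Given $\xi_k=t$, the set $A$ has the law of $U_t$ conditioned on $k\notin U_t$. If $\mathbb E\phi(U_\rho)\ge\epsilon^2$, then by Lemma 5(a), $\phi$ vanishes on all supersets of $A$ with probability less than $2/128$. This is a contradiction. Hence $\mathbb E\phi(U_\rho)<\epsilon^2$, and the error in stage $s$, including rounding, is at most $\epsilon^2+\epsilon$. ■

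We may apply Theorem 8 when only some agents run Eavesdrop on the given arrays. The others are then simulated in the analysis only.

### 3.2. Playing in local games

In this section and the next, the game is non-degenerate and locally observable.

We work in the *block game*. In each *step* the opponent picks $q\in\Delta_M$, and an agent playing $a$ observes $S_aq$ and pays $g_a(q)$. A step will later be a long block of rounds with outcome frequency $q$.

Play is divided into *phases*. During a phase, each of $m$ agents holds a *champion* $a\in\mathcal P$ and plays only $a$ and its neighbors. At the end it computes a *complaint*, which measures how badly the champion did. We assume that $m$ exceeds a constant depending on the game.

Let $\mathfrak S$ be the set of permutations of $[m]$, and let $\Gamma=([N]^2)^m$. We use Eavesdrop with

$$H=m^2,\qquad\epsilon=m^{-6},\qquad\rho=1/4,\qquad\Pi=\mathfrak S\times\Gamma\times\Sigma,$$

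so $D=O(\log^3m)$. A phase has $H$ stages. Stage $s$ has one step for each $(\pi,\gamma,\omega)\in\mathfrak S\times\Gamma\times\Omega$, with outcome frequency $q_s(\pi,\gamma,\omega)$. Agents with champion $a$ run Eavesdrop on
$$x_s(\omega)=\big(S_aq_s(\pi,\gamma,\omega)\big)_{\pi,\gamma}.$$

Agent $k$ keeps an *account* for each pair $(\pi,c)$ with $c\in\mathcal P\setminus\{a\}$. In each stage an account is open or closed. Define the event

$$E_{k,c,b}=\{(\gamma,\omega):\gamma_k=(c,b),\ \omega\notin\Omega_{k,s}\}.$$

It has probability $p=9/(16N^2)$, and these events are independent across agents with the same champion. The *profit* and *balance* of the account are

$$z_{k,s}=\frac1p\sum_b\lambda_b^{a,c}\,\mathbb E_{\gamma,\omega}\big[\mathbb I_{E_{k,c,b}}\,d_b(q_s)\big],\qquad Z_{k,i}=\sum_{s\le i:\ \text{open in }s}z_{k,s}.$$

We suppress the arguments $(\pi,c)$ when they are clear.

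> **Algorithm 2: LocalAudit (agent $k$, champion $a$)**
> 1. Set all estimated balances $\hat Z_{k,0}$ to zero.
> 2. For $s=1,\dots,H$:
>    - Account $(\pi,c)$ is open if and only if $\hat Z_{k,s-1}(\pi,c)\ge-H/\pi(k)$.
>    - In step $(\pi,\gamma,\omega)$, let $(c,b)=\gamma_k$. Play $b$ if $(\pi,c)$ is an open account, $\lambda^{a,c}_b>0$ and $\omega\notin\Omega_{k,s}$. Otherwise play $a$.
>    - Recompute every $\hat Z_{k,s}$ from the current output of Eavesdrop.
> 3. Return the complaint $e_k=\mathbb E_\pi\Big[\frac m{\pi(k)}\sum_c\hat Z_{k,H}(\pi,c)^+/H\Big]$.

Exploring until a loss budget runs out is familiar from deterministic apple tasting (Chase and Mehalel, 2024). Here the rank $\pi(k)$ sets both the budget and the weight of the evidence.

It remains to define $\hat Z$. For an open account and $E=E_{k,c,b}$, local observability gives

$$\mathbb E[\mathbb I_Ed_b(q_s)]=v_{a,b}^\top\mathbb E[\mathbb I_ES_aq_s]-v_{b,a}^\top\mathbb E[\mathbb I_ES_bq_s].$$

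The last expectation is observed, since the agent plays $b$ on $E$. For the other one,

$$\mathbb E[\mathbb I_ES_aq_s]=\mathbb E[\mathbb I\{\gamma_k=(c,b)\}S_aq_s]-\mathbb E[\mathbb I\{\gamma_k=(c,b),\,\omega\in\Omega_{k,s}\}S_aq_s].$$

The second term is observed. The first is a linear function of the coordinates of $\bar x_s$ that belong to $\pi$. Substituting the estimates held after stage $i$ defines $\hat Z_{k,i}$. We always have $|\hat Z_{k,i}|\le CH$, and hence $0\le e_k\le C\log m$.

**Lemma 9** *Fix a phase and $a,c\in\mathcal P$. Let $B$ be the set of agents with champion $a$, and let $\bar g_a,\bar g_c$ be the average gaps over the steps of the phase. Then*

*(a) $\sum_{k\in B}e_k\le C\big(m\,\bar g_a\log m+\log^4m\big)$;*

*(b) the agents of $B$ together pay at most $C\big(|B|\bar g_a+\log^3m\big)$ per step on average;*

*(c) $|B|\bar g_a\le C\log^4m\,\big(\sum_{k\in B}e_k+m\bar g_c+1\big)$.*

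**Proof** Let $X_i$ be the sets from Theorem 8, with $X_0=\emptyset$. For fixed $\pi$, put

$$\alpha_s=\mathbb E_{\gamma,\omega}\,g_a(q_s),\qquad\beta_s=\mathbb E_{\gamma,\omega}\,g_c(q_s),\qquad A_i=\sum_{s\le i}\alpha_s,\qquad G=\sum_{s\le H}\beta_s.$$

Fix $i$ and $k\notin X_i$. Take the mean absolute error of Eavesdrop on the coordinates belonging to $\pi$, and sum it over the stages up to $i$ other than the exceptional one. The expectation of this sum over $\pi$ is at most $2H\epsilon$.

By Markov's inequality and a union bound, all these sums are at most one, except for a fraction $2mH^2\epsilon=2/m$ of the permutations. Call the remaining permutations *accurate*. For accurate $\pi$,

$$|\hat Z_{k,i}-Z_{k,i}|\le C\qquad\text{for all }i\text{ and all }k\in B\setminus X_i. \tag{5}$$

*(a)* By (2), $z_{k,s}\le C\alpha_s$. So $\hat Z_{k,H}^+\le C(A_H+1)$ for accurate $\pi$ and $k\notin X_H$. Since $\sum_km/\pi(k)\le Cm\log m$, these terms contribute at most $Cm(\bar g_a+1/H)\log m$. Inaccurate permutations contribute at most $C\log m$, and agents in $X_H$ at most $CD\log m$.

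*(b)* For fixed $\pi$, the average payment of $k$ in stage $s$ is $\alpha_s$ plus one term for each open account. That term is $-\sum_{b:\lambda_b>0}\mathbb E[\mathbb I_Ed_b]$, where $E$ is the event belonging to the account and to $b$.

Each quantity $\alpha_s-\mathbb E[\mathbb I_Ed_b]$ is nonnegative. With $\lambda_{\min}$ the smallest positive weight, the term is therefore at most

$$\lambda_{\min}^{-1}\sum_b\lambda_b\big(\alpha_s-\mathbb E[\mathbb I_Ed_b]\big)=\lambda_{\min}^{-1}\big(\|\lambda\|_1\alpha_s-pz_{k,s}\big).$$

Summed over its open stages, an account costs at most $C(A_H+Z_{k,H}^-)$.

Let $\pi$ be accurate, and consider the last stage $s$ in which the account is open and $k\notin X_{s-1}$. By (5), $Z_{k,s-1}\ge-H/\pi(k)-C$. Since profits are bounded,

$$Z_{k,H}^-\le H/\pi(k)+C+C\,|\{i:k\in X_i\}|.$$

The sum over $k$ is at most $CH(\log m+D)$. Dividing by $H$ and averaging over $\pi$ proves (b), because inaccurate permutations contribute at most $2$.

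*(c)* We may assume $c\ne a$. Fix an accurate $\pi$ and consider the accounts $(\pi,c)$. We first claim that in each stage, all but $C\log m$ agents of $B$ satisfy

$$z_{k,s}\ge\alpha_s/2-2\beta_s-1/H. \tag{6}$$

By (2), there is a constant $\theta>0$ with $\theta\sum_b\lambda_b|d_b|\le(g_a+g_c)/2$. Let $V\subseteq B$ have size $\lceil C\log m\rceil$, with $C$ large. By Hoeffding's inequality, outside a set of $(\gamma,\omega)$ of measure $m^{-3}$,

$$\Big|\frac1{p|V|}\sum_{k\in V}\mathbb I_{E_{k,c,b}}-1\Big|\le\theta\quad\text{for all }b.$$

By (2), the average of $z_{k,s}$ over $V$ is then at least $\alpha_s-\beta_s-(\alpha_s+\beta_s)/2-Cm^{-3}$. So every such $V$ contains an agent satisfying (6), which proves the claim.

For every agent, (2) also gives $z_{k,s}\ge-\kappa(\alpha_s+\beta_s)$, with a constant $\kappa\ge2$.

Call stage $s$ *spoiled* for $k$ if (6) fails or $k\in X_{s-1}$. Each stage is spoiled for at most $C\log^3m$ agents. Put

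$$h_k=\sum_{s\text{ spoiled for }k}\frac{\alpha_s}{1+A_s}.$$

Since $\sum_s\alpha_s/(1+A_s)\le\ln(1+H)$, we have $\sum_{k\in B}h_k\le C\log^4m$. Hence there is a number $K=\lceil C\log^4m\rceil$, independent of $\pi$, such that fewer than $K$ agents have $h_k>1/(8\kappa)$ or lie in $X_H$.

If $|B|<2K$, then (c) is immediate. Otherwise put $j=\lceil2Km/|B|\rceil\le m$. The number of $k\in B$ with $\pi(k)\le j$ is hypergeometric with mean at least $2K$. By the Chernoff bound for sampling without replacement (Hoeffding, 1963), it is at least $K$ for all but a fraction $1/m$ of the permutations.

For an accurate $\pi$ with this property, choose $k\in B\setminus X_H$ with $\pi(k)\le j$ and $h_k\le1/(8\kappa)$. Then, for every $i$,

$$\sum_{s\le i\text{ spoiled for }k}\alpha_s\le\frac{1+A_i}{8\kappa}.$$

Suppose first that $\kappa G\le H/(2j)$. We show by induction that the account of $k$ is open in every unspoiled stage. If this holds up to stage $i$, then

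$$Z_{k,i}\ge\frac{A_i}2-\Big(\kappa+\frac12\Big)\frac{1+A_i}{8\kappa}-\kappa G-1\ge\frac{A_i}4-\kappa G-2. \tag{7}$$

If stage $i+1$ is unspoiled, (5) gives $\hat Z_{k,i}\ge-H/(2j)-C$. Since $H/j\ge m$ and $m$ is large, this is at least $-H/j\ge-H/\pi(k)$. So the account is open, completing the induction.

Now (5) and (7) give $A_H\le4\hat Z_{k,H}^++4\kappa G+C$. If instead $\kappa G>H/(2j)$, then $A_H\le H\le2\kappa jG$. In both cases,

$$A_H\le C\Big(\frac jm\sum_{k\in B}\frac m{\pi(k)}\hat Z_{k,H}^++jG+1\Big).$$

Multiply by $|B|/H$, use $j|B|\le3Km$, and average over $\pi$. The excluded permutations contribute at most $3$. This proves (c). ■

### 3.3. Playing in locally observable games

As in Bartók (2013), the local game is chosen deterministically. The algorithm GlobalAudit runs $m$ phases of LocalAudit. In each phase, an agent takes as its champion the action of $\mathcal P$ against which its own past complaints have the smallest sum.

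**Lemma 10** *Let $q_1,\dots,q_Q$ be the steps of GlobalAudit. For every $c\in\mathcal P$, the $m$ agents together pay at most*

$$Cm\log^5m\sum_{t=1}^Qg_c(q_t)+CQ\log^8m. \tag{8}$$

**Proof** When an agent chooses $a$ for the last time, its total complaint against $a$ is at most its total against $c$. So the sum of all its complaints is at most $N$ times its total against $c$, plus $C\log m$.

Apply Lemma 9(a) with $a=c$, and sum over the $m$ phases. All complaints of all agents add up to at most

$$Cm\log m\sum_{\text{phases}}\bar g_c+Cm\log^4m.$$

Insert this in Lemma 9(c), summed over champions and phases, and then use Lemma 9(b). Multiplying by the number $Q/m$ of steps in a phase gives (8). ■

The first term of (8) is large only when the optimal action changes between steps. In that case, agents who restart in every step have negative regret, which can pay for the term. Related uses of nested time scales appear in Feige et al. (2014) and Peng and Zhang (2023).

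**Theorem 11** *In a non-degenerate locally observable game, $r(n)\le Cn^{-1}\log^{14}n$ for $n\ge2$.*

**Proof** Put $f(n)=nr(n)$. Let $n$ be large and $m=\lfloor n/(C\log^5n)\rfloor$, with $C$ from (8). The coefficient of $\sum_tg_c(q_t)$ in (8) is then at most $n$.

Divide time into $Q$ blocks of $W$ rounds, with outcome frequencies $q_1,\dots,q_Q$. Let $m$ agents run GlobalAudit, keeping one action throughout each block. Such an agent, playing $a$ in block $t$, observes $S_aq_t$ exactly. The other $n-m$ agents restart an optimal $(n-m)$-seed learner in every block.

Measure the total loss of all $n$ agents against the best action of each block. The excess is at most

$$QR_W(n-m)(n-m)+Wn\sum_tg_c(q_t)+CWQ\log^8n.$$

Measuring against the fixed action $c$ instead subtracts exactly $Wn\sum_tg_c(q_t)$. Divide by $WQ$ and let $W\to\infty$ to get

$$f(n)\le f(n-m)+C\log^8n.$$

After $O(\log^6n)$ applications the argument falls below a constant, where $f$ is bounded. ■

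### 3.4. Playing in general games

The next result does not need non-degeneracy.

**Theorem 12** *In every globally observable game, $r(n)\le Cn^{-1/2}\log^{3/2}n$ for $n\ge2$.*

**Proof** Fix $a_0\in\mathcal P$, and write $\ell_c-\ell_{a_0}=\sum_bS_b^\top w_{c,b}$ for $c\in\mathcal P$. For large $n$, use Eavesdrop with

$$m=H=n,\qquad\epsilon=1/n,\qquad\Pi=\Sigma,\qquad1/\rho=\big\lceil\sqrt n/\log^{3/2}n\big\rceil.$$

A *run* consists of $H|\Omega|$ rounds, indexed by stages and points of $\Omega$. An *epoch* has one run for each $(\gamma,u)\in[N]^n\times[n]^n$. Let $q_{\gamma,u}$ be the outcome frequency of that run, and let $\bar q$ be that of the epoch.

At the start of an epoch, agent $k$ holds a distribution $p_k$ on $\mathcal P$ whose probabilities are multiples of $1/n$. It represents $p_k$ by a map $a_k:[n]\to\mathcal P$. In run $(\gamma,u)$ it executes Eavesdrop on the indicator vectors of the feedback symbols of action $\gamma_k$. It plays $\gamma_k$ in the rounds it must read, and $a_k(u_k)$ in all others.

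Let $\hat x_k$ be the average of its $H$ final estimates in the run. Applying Theorem 8 once for each action gives

$$\sum_k\|\hat x_k-S_{\gamma_k}q_{\gamma,u}\|\le ND+n(2\epsilon+1/H)\le CD.$$

At the end of the epoch, the agent computes the bounded loss estimates
$$\hat\ell_k(c)=N\,\mathbb E_{\gamma,u}\big[w_{c,\gamma_k}^\top\hat x_k\big].$$
If every $\hat x_k$ were exact, this would equal $\sum_bw_{c,b}^\top S_b\,\mathbb E[q_{\gamma,u}\mid\gamma_k=b]$. So (1) and Cauchy–Schwarz give

$$\sum_k\max_{c\in\mathcal P}\big|\hat\ell_k(c)-(\ell_c-\ell_{a_0})^\top\bar q\big|\le C(D+\sqrt n). \tag{9}$$

Write $\ell_{p_k}=\sum_ap_k(a)\ell_a$. As functions of $u$, the vectors $\ell_{a_k(u_k)}-\ell_{p_k}$ are independent, bounded and centered. Their sum therefore has $L^2$ norm at most $C\sqrt n$. Reading takes at most a fraction $2\rho$ of each agent's rounds. Hence the agents' total loss per round is at most

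$$\sum_k\ell_{p_k}^\top\bar q+C\sqrt n+2\rho n. \tag{10}$$

Over $n$ epochs, let each agent choose $p_k$ by exponential weights on its own estimates (Littlestone and Warmuth, 1994), rounded to multiples of $1/n$. This rule is deterministic, and its average regret on those estimates is at most $C/\sqrt n$. With (9) and (10), we obtain

$$nr(n)\le C(D+\sqrt n+\rho n)\le C\sqrt n\log^{3/2}n.\qquad■$$

The matching lower bounds are proved in Appendix A.

**Theorem 13** *In a non-trivial non-degenerate game, $R_T(n)\ge T/(Cn)$ for all $T$ and $n$. If the game is globally but not locally observable, then $R_T(n)\ge T/(C\sqrt n)$.*

We can now state the main theorem.

**Theorem 14** *Let the game be finite and non-degenerate, and let $n\ge2$.*

1. *If it is trivial, then $r(n)=0$.*
2. *If it is non-trivial and locally observable, then*
$$\frac1{Cn}\le r(n)\le\frac{C\log^{14}n}{n}.$$
3. *If it is globally but not locally observable, then*
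$$\frac1{C\sqrt n}\le r(n)\le\frac{C\log^{3/2}n}{\sqrt n}.$$
4. *If it is not globally observable, then $r(n)\ge1/C$.*

**Proof** In the first case, one action is optimal for every outcome. The second and third cases are Theorems 11–13. In the last case, regret is linear even with unlimited randomness (Lattimore and Szepesvári, 2019, Theorem 1). ■

## 4. Discussion

Theorem 14 gives a precise form to Bartók's intuition about randomization. In a non-degenerate locally observable game,
$$\log_2(1/\epsilon)+O(\log\log(1/\epsilon))$$
coin tosses, made once before play starts, keep the long-run expected average regret below $\epsilon$. Full information already requires $\log_2(1/\epsilon)-O(1)$ tosses. When information has to be bought with suboptimal actions, the number of tosses doubles.

Non-degeneracy cannot be dropped from the second case. Consider the following game with outcomes $(y_1,y_2)\in\{0,1\}^2$.

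| Action | $a$ | $e_1$ | $e_2$ | $b$ |
|---|---|---|---|---|
| Loss | $y_2$ | $(y_1+2y_2)/3$ | $(2y_1+y_2)/3$ | $y_1$ |
| Feedback | none | $y_1$ | $y_2$ | none |

It is locally observable in the extended sense of Lattimore and Szepesvári (2019), so its minimax regret is $\widetilde\Theta(\sqrt T)$. Appendix B proves the following.

**Proposition 15** *In this game, $R_T(n)\ge T/(C\sqrt n)$ for all $T$ and $n$.*

Thus the need for randomness separates games that the usual classification puts together. We have not classified all degenerate games, though Theorem 12 bounds every learnable one.

The main limitation of our upper bounds is the horizon. As defined, $\Omega$ has triply exponential size, so the algorithms establish what is possible and are not practical. The full trade-off between $T$ and $n$ remains open. For example, Theorem 13 shows that $O(\sqrt T)$ regret in bandits needs $\frac12\log_2T-O(1)$ random bits, and we do not know whether about that many suffice. We have also not optimized the logarithms or the dependence of $C$ on the game.

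## References

I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.*, 199, 1994.

G. Bartók. A near-optimal algorithm for finite partial-monitoring games against adversarial opponents. In *COLT*, 2013.

G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, and Cs. Szepesvári. Partial monitoring—classification, regret bounds, and algorithms. *Math. Oper. Res.*, 39(4), 2014.

S. Bubeck, Y. Li, Y. Peres, and M. Sellke. Non-stochastic multi-player multi-armed bandits: optimal rate with collision information, sublinear without. In *COLT*, 2020.

R. Canetti, G. Even, and O. Goldreich. Lower bounds for sampling algorithms for estimating the average. *Inf. Process. Lett.*, 53(1), 1995.

N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Regret minimization under partial monitoring. *Math. Oper. Res.*, 31(3), 2006.

Z. Chase and I. Mehalel. Deterministic apple tasting. arXiv preprint, 2024.

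F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A*, 43(1), 1986.

U. Feige, T. Koren, and M. Tennenholtz. Chasing ghosts: competing with stateful policies. In *FOCS*, 2014.

D. P. Foster and A. Rakhlin. No internal regret via neighborhood watch. In *AISTATS*, 2012.

J. M. Hammersley. A few seedlings of research. In *Sixth Berkeley Symposium on Mathematical Statistics and Probability*, 1972.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 28(1), 2014.

T. Lattimore and Cs. Szepesvári. Cleaning up the neighborhood: a full classification for adversarial partial monitoring. In *ALT*, 2019.

T. Lattimore and Cs. Szepesvári. Exploration by optimisation in partial monitoring. In *COLT*, 2020.

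N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Mach. Learn.*, 2(4), 1988.

N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Inf. Comput.*, 108(2), 1994.

I. Newman. Private vs. common random bits in communication complexity. *Inf. Process. Lett.*, 39(2), 1991.

A. Neyman and D. Okada. Repeated games with bounded entropy. *Games Econ. Behav.*, 30(2), 2000.

B. Peng and F. Zhang. Online prediction in sub-linear space. In *SODA*, 2023.

A. Piccolboni and C. Schindelhauer. Discrete prediction games with arbitrary feedback and loss. In *COLT/EuroCOLT*, 2001.

J. Radhakrishnan and A. Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM J. Discrete Math.*, 13(1), 2000.

## Appendix A. Proof of Theorem 13

**Proof** Fix $n$ agents with worst-case regret $R$. The opponents below simulate all the agents and draw random outcomes. They never see the seed, so they are oblivious, and the expected regret against them is at most $R$.

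*First bound.* Take $a\in\mathcal P$ and a point $q_+$ in the interior of $\mathcal C_a$. Then $\eta=\min_{b\ne a}g_b(q_+)>0$. Take also $q_-\notin\mathcal C_a$ and an action $b$ that is optimal at $q_-$. Put $\delta=g_a(q_-)$ and $\theta=\eta/(2n)$.

Draw the outcome from $q_-$ if all agents play $a$, and from $q_+$ otherwise. Compare the agents' average loss with that of the mixture $(1-\theta)\ell_a+\theta\ell_b$. The expected excess is $\theta\delta$ in the first case, and at least $\eta/n-\theta\ge\theta\delta$ in the second. The mixture never beats the best fixed action, so $R\ge\eta\delta T/(2n)$.

*Second bound.* Let $a,b$ be neighbors for which local observability fails. Let $q_0$ be in the relative interior of $\mathcal C_a\cap\mathcal C_b$.

All coordinates of $q_0$ are positive. Otherwise the common facet would lie in a coordinate hyperplane, so $\ell_a-\ell_b$ would be a multiple of a basis vector, and one of the two cells would be lower-dimensional.

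Only $a$ and $b$ are optimal at $q_0$. Indeed, a third optimal action would be optimal on the whole facet, so its loss vector would be collinear with $\ell_a$ and $\ell_b$. The middle one of the three would have a nonempty lower-dimensional cell.

Say that an agent *explores* when it plays outside $\{a,b\}$. Let $\eta>0$ be the smallest gap of such an action at $q_0$.

Since local observability fails, there is a vector $v$ with $S_av=S_bv=0$ and $\delta=(\ell_b-\ell_a)^\top v>0$. Its coordinates sum to zero, because the rows of $S_a$ sum to the all-ones vector. After scaling $v$, we have $q_+=q_0+v\in\mathcal C_a$ and $q_-=q_0-v\in\mathcal C_b$. For every action $i$,

$$g_i(q_+)+g_i(q_-)=2g_i(q_0)+\delta\ge\delta. \tag{11}$$

Under independent outcomes with law $q_0$, the agents explore at most $nR/\eta$ times in total, in expectation. So some set $B$ of $u=\lceil\sqrt n\rceil$ agents explores at most $uR/\eta$ times in expectation.

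Define two opponents, indexed by $\pm$. Each draws from $q_0$ when some member of $B$ explores, and from $q_\pm$ otherwise. Given the entire past, a member of $B$ who plays $i$ receives feedback with law $S_iq_0$. Its action sequence therefore has the same law under both opponents as under independent draws from $q_0$. In particular, each opponent uses $q_0$ at most $uR/\eta$ times in expectation.

Against opponent $+$, action $a$ is optimal for the outcome distribution of every round. Against opponent $-$, the same holds for $b$. So no agent has negative expected regret, and for each sign,

$$nR\ge\sum_{k\in B}\Big(\mathbb E\sum_tg_{I_{k,t}}(q_\pm)-\frac{uR}\eta\Big).$$

Adding the two inequalities and using (11) gives $2nR\ge u(\delta T-2uR/\eta)$. Since $n\le u^2\le4n$, this yields $R\ge T/(C\sqrt n)$. ■

## Appendix B. Proof of Proposition 15

**Proof** Fix $n$ agents with worst-case regret $R$. Given distinct agents $k_1,\dots,k_i$, define an outcome sequence $W_i$ round by round.

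Call a round *covered* if one of these agents plays an action other than $a$, and consider the first such agent in the list. The outcome is $(0,0)$ if that agent plays $e_2$, and $(1,1)$ otherwise. In uncovered rounds the outcome is $(1,0)$.

Action $a$ is optimal in every round of $W_i$. In an uncovered round, every other action costs at least $1/3$ more. So if $i\le n/2$, some new agent $k_{i+1}$ plays an action other than $a$ in at most $6R$ uncovered rounds.

By induction on the round, agents $k_1,\dots,k_{i+1}$ receive the same feedback in $W_{i+1}$ as in $W_i$. Indeed, the outcomes differ only when $k_{i+1}$ is the only one of them not playing $a$. In that case it sees the same symbol in both sequences, and the others see nothing.

Hence, for $u=\lceil\sqrt n/2\rceil$, the sequence $W_u$ has at most $6uR$ covered rounds. Replace the outcome of every uncovered round of $W_u$ by $(0,1)$. The $u$ chosen agents play $a$ in those rounds and notice nothing. Action $b$ is now optimal in every round, so no agent has negative regret, and

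$$nR\ge u(T-6uR).$$

This gives $R\ge T/(C\sqrt n)$. ■
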